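# A complexity dichotomy for robust and sparse Kalman smoothing of integrated random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Kalman smoother is computed exactly by recursions that pass messages of fixed size and parallelize to logarithmic depth. We determine how much of this structure survives under piecewise linear quadratic (PLQ) penalties. The model is a random walk of order $n$ observed at $N$ times. One of the two noises is Gaussian, the other has a fixed scalar PLQ penalty with rational coefficients, and the measurements are the only input.

If $n=1$ or the penalty is quadratic, the exact estimate can be computed in NC. In every other case the problem is P-complete, the exact backward message of the two-filter smoother can have $2^{\Omega(N)}$ pieces, and every arithmetic algorithm with polynomially many processors needs $\Omega(\sqrt N)$ steps. The hard cases include the $\ell_1$, Huber and Vapnik smoothers. We also prove that convex regression and $\ell_1$ trend filtering with differences of any order $n\ge2$ are P-complete, and that the trend filtering regularization path can have $2^{\Omega(N)}$ breakpoints. All lower bounds are worst-case and concern exact or exponentially accurate solutions.

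## 1. Introduction

Let a scalar signal follow a random walk of order $n$ and be observed in noise:

$$(\nabla^n s)_k=w_k,\qquad z_k=s_k+v_k,\qquad k=1,\dots,N. \tag{1.1}$$

Here $(\nabla s)_k=s_k-s_{k-1}$, the state is $x_k=(s_k,\dots,s_{k-n+1})$, and $x_0$ is known. The case $n=2$ is the constant velocity model. For Gaussian noises, the Rauch–Tung–Striebel and Mayne–Fraser recursions find the estimate exactly by passing one quadratic function of the state per step. The computation can be rearranged to take $O(\log N)$ parallel steps (Särkkä and García-Fernández, 2021).

Outliers and abrupt changes call for a different penalty $\rho$ on one of the noises. This gives the *robust* and the *sparse* smoother:

$$\min_s\ \sum_k \tfrac12(\nabla^ns)_k^2+\rho(z_k-s_k), \tag{1.2}$$

$$\min_s\ \sum_k \rho\big((\nabla^ns)_k\big)+\tfrac12(z_k-s_k)^2. \tag{1.3}$$

The *diffuse* version of (1.3) omits the $n$ terms that involve $x_0$. For $\rho=\lambda|\cdot|$ it is $\ell_1$ trend filtering (Kim et al., 2009; Tibshirani, 2014). For $n=2$ and $\rho$ the indicator of $[0,\infty)$ it is convex regression on a uniform grid (Hildreth, 1954).

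Aravkin, Burke and Pillonetto (2011, 2013) interpret PLQ smoothers as MAP estimators and show that an interior point iteration costs $O(N)$ operations. They offer this as the nonsmooth counterpart of the classical recursions. Their method is iterative, so it leaves open whether the recursions themselves have a counterpart with small exact messages or fast exact parallel evaluation. Total variation denoising, where $n=1$, suggests that they might. It has exact linear-time algorithms (Davies and Kovac, 2001; Johnson, 2013) and a regularization path with fewer than $N$ breakpoints (Friedman et al., 2007).

Known hardness results do not decide the question. Linear programming is P-hard (Dobkin et al., 1979). Exponentially long paths occur for complementarity problems (Murty, 1978; Fathi, 1979), support vector machines (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012). Parametric programs can reproduce arbitrary continuous piecewise affine maps (Hempel et al., 2013), a fact used by Löfberg (2026) to prove undecidability in predictive control. Each of these constructions designs a matrix for the purpose. In (1.2) and (1.3) the matrix and the penalty are given, and only $z$ can be chosen.

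We show that the choice of $z$ suffices. For every $n\ge2$, a single corner in the graph of $\partial\rho$ allows the measurements to encode an arbitrary Boolean circuit, however slight the corner is. The same construction gives exponentially large messages and an unconditional parallel lower bound. It also shows that the path algorithm of Tibshirani and Taylor (2011) can take exponentially many steps on ordinary trend filtering. To our knowledge, none of these statements was known even for $n=2$ and $\rho=|\cdot|$.

Several ingredients are borrowed. The limiting complementarity problem is a one-parameter version of Murty's example. Storing a circuit in the digits of one number follows Karloff and Ruzzo (1989). Deriving parallel lower bounds from breakpoint counts follows Mulmuley (1999). The use of Zariski density for transfer matrices is due to Gol'dsheid and Margulis (1989). The new step is to find Murty's problem inside every nonquadratic smoother of order at least two.

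Section 2 fixes the penalties and the models of computation. Section 3 describes the construction and states the theorems, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Piecewise Linear Quadratic Penalties

### 2.1 Preliminaries

We use the following standard notions; see Greenlaw et al. (1995) for the first two.

- **(NC)** A problem is in NC if uniform Boolean circuits of polynomial size and polylogarithmic depth solve it. Nonsingular rational linear systems can be solved in NC (Borodin et al., 1982).
- **(P-completeness)** A problem in P is P-complete if every problem in P has an NC many-one reduction to it. It is then not in NC unless P = NC. Evaluating a topologically ordered circuit of NOR gates with at most two inputs each is P-complete.
- **(Arithmetic algorithms)** In one step, each processor performs one operation $+,-,\times,\div$ or one sign test on inputs, real constants or earlier results. The choice of operations may depend arbitrarily on all earlier test outcomes.
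- **(Complementarity)** If $M$ is positive definite, then for each $b$ exactly one pair $(\nu,\sigma)$ satisfies
$$\sigma=M\nu-b,\qquad \nu\ge0,\qquad\sigma\ge0,\qquad\nu^\top\sigma=0. \tag{2.1}$$
This pair is positively homogeneous in $b$.

The letter $K$ denotes positive constants that depend only on $n$ and $\rho$. Its value may change from line to line.

### 2.2 Penalties and their corners

**Definition 2.1.** A *PLQ penalty* is a proper convex function $\rho:\mathbb R\to\mathbb R\cup\{\infty\}$ whose domain is a finite union of closed intervals, on each of which it is a polynomial of degree at most two. All coefficients and finite endpoints are assumed rational. The graph of $\partial\rho$ is a monotone polygonal line. We call $\rho$ *quadratic* if this line is straight, and *nonquadratic* if it has a corner. ∎

The conjugate $\rho^*$ is again a PLQ penalty. Its graph is the reflection of that of $\rho$ in the diagonal, so it has a corner whenever $\rho$ does.

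**Remark 2.2 (scalar examples).** The edges meeting at a corner have the following slopes.

1. For the $\ell_1$ and Vapnik penalties and the indicator of a half-line, they are $0$ and $\infty$.
2. For the Huber penalty they are $0$ and $1$. For its conjugate they are $1$ and $\infty$.
3. For an asymmetric quadratic they are two positive numbers, which may be arbitrarily close. ∎

## 3. Kalman Smoothing with PLQ Penalties

Write $\nabla^ns=Ds-\tilde x_0$, where $D$ is unit lower triangular. The map $x_0\mapsto\tilde x_0$ is a linear bijection onto the vectors supported on the first $n$ indices. In the diffuse version, delete the first $n$ rows of $D$ and drop $\tilde x_0$. Each of the three smoothers has a unique solution $\hat s$. Unless stated otherwise, $x_0=0$.

**Lemma 3.1.** Each smoother is equivalent to the system

$$u=q-Ty,\qquad u_k\in\partial\phi(y_k)\ \text{ for all }k, \tag{3.1}$$

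with the following data.

| | $T$ | $q$ | $\phi$ | $\hat s$ |
|---|---|---|---|---|
| robust | $D^\top D$ | $D^\top(Dz-\tilde x_0)$ | $\rho$ | $z-y$ |
| sparse, diffuse | $DD^\top$ | $Dz-\tilde x_0$ | $\rho^*$ | $z-D^\top y$ |

**Proof.** These are the optimality conditions of (1.2) and (1.3). In the second row, $u=\nabla^n\hat s$ and $y_k\in\partial\rho(u_k)$. ∎

In all cases the map $z\mapsto q$ is onto, and $T$ is positive definite with norm at most $4^n$. Outside its two $n\times n$ corner blocks, $T$ is Toeplitz with entries

$$T_l=(-1)^l\binom{2n}{n+l}.$$

We call the indices of $T$ *sites*. We write $N$ for their number, ignoring the shift by $n$ in the diffuse case.

Let $\rho$ be nonquadratic. Fix a corner $(\bar y,\bar u)$ of the graph of $\partial\phi$. Its two edges have slopes $0\le c<c^*\le\infty$, and we call them *soft* and *stiff*. Changing the signs of $y,u,q$ if necessary, we may assume that the stiff edge leaves the corner upwards. Put $\kappa=c^*-c$, with $1/\infty=0$.

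The data can place each site wherever we like on the graph. Give each site one of three types, together with a base point $(y^0_k,u^0_k)$:

- a *soft* site sits at a fixed rational interior point of the soft edge;
- a *stiff* site sits at a fixed rational interior point of the stiff edge;
- a *switch* sits at the corner.

Then $(y^0,u^0)$ solves (3.1) for $q^0=Ty^0+u^0$.

Let $H=T+\operatorname{diag}(c_k)$, where $c_k=c^*$ at stiff sites and $c_k=c$ elsewhere. If $c^*=\infty$, delete the stiff rows and columns instead. Let $G=H^{-1}$, and pad with zeros at deleted sites. Let the columns of $E$ be the coordinate vectors of the switches $k_1<\dots<k_m$.

**Lemma 3.2.** Suppose $K^{-1}I\preceq H\preceq KI$. If $\|p\|$ is below a constant independent of $N$, then the solution of (3.1) for $q=q^0+p$ is $y=y^0+G(p-E\nu)$. Here $(\nu,\sigma)$ solves (2.1) with

$$M=E^\top GE+\kappa^{-1}I,\qquad b=E^\top Gp. \tag{3.2}$$

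Soft and stiff sites remain in the interiors of their edges. Any sufficiently small $b$ is obtained from $p=HEb$.

**Proof.** Near the corner, the graph consists of the points with

$$u-\bar u=c(y-\bar y)+\nu,\qquad \sigma=\nu/\kappa-(y-\bar y),$$

where $\nu,\sigma\ge0$ and $\nu\sigma=0$. Substitution into (3.1) gives (3.2). Since $M\succeq K^{-1}I$, we have $\|\nu\|\le K\|p\|$. Every site therefore moves by at most $K\|p\|$, and the local description remains valid. ∎

Switch $i$ lies on the stiff edge when $\nu_i>0$ and on the soft edge when $\sigma_i>0$. The next result says that a periodic choice of types makes $M$, after diagonal scaling, nearly lower triangular.

**Proposition 3.3.** Let $n\ge2$ and let $\rho$ be nonquadratic. There is $K$ such that for every integer $j\ge K$ there exist:

- a periodic soft and stiff pattern, of period $L\in[j,Kj]$, with one marked soft site per period;
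- numbers $d,r\in[1/K,K]$ and $t\in[e^{-Kj},1)$.

These have the following property. Lay out the pattern with any phase. Turn $m$ consecutive marked sites, all at distance at least $Kjm$ from both ends, into switches. Then $K^{-1}I\preceq H\preceq KI$. Moreover, with $\varepsilon=e^{-j/K}$, $\tilde M_{il}=t^{l-i}M_{il}/d$ and $\tilde M_{0l}=0$,

$$\tilde M_{il}-\tilde M_{i-1,l}=\mathbf 1_{l=i}+r\,\mathbf 1_{l=i-1}+F_{il},\qquad |F_{il}|\le\varepsilon^{1+|i-l|}. \tag{3.3}$$

∎

For $F=0$ and $r=1$, the matrix $\tilde M$ is Murty's, with ones on the diagonal and twos below it. To see what it computes, put

$$\xi_i=t^{-i}(\sigma_i-d\nu_i),\qquad b_i=t^i(\beta_1+\dots+\beta_i),\qquad \Phi(\xi)=\max(\xi,-r\xi).$$

Subtracting consecutive scaled rows shows that (2.1) is equivalent to

$$\xi_i=\Phi(\xi_{i-1})-\beta_i+\sum_lF_{il}\max(-\xi_l,0),\qquad\xi_0=0. \tag{3.4}$$

Up to a small error, the smoother repeatedly folds the real line at points $\beta_i$ chosen by the data. Our main result follows from this.

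**Theorem 3.4 (dichotomy).** Fix $n$, a PLQ penalty $\rho$, and one of the three smoothers.

1. If $n=1$ or $\rho$ is quadratic, then $\hat s$ can be computed from rational $z$ in NC.
2. If $n\ge2$ and $\rho$ is nonquadratic, then it is P-complete to decide, given rational $z$ and a rational linear inequality, whether $\hat s$ satisfies the inequality. Computing $\hat s$ to within $2^{-KN}$ in the maximum norm is already P-hard. ∎

The optimal value of (1.2) or (1.3), as a function of $x_0$, is the backward message of the two-filter smoother. In the Gaussian case it is a single quadratic.

**Theorem 3.5 (exponential messages and paths).** Let $n\ge2$ and let $\rho$ be nonquadratic. There is $\gamma>0$ such that the following hold for all large $N$.

1. For each of (1.2) and (1.3) there are data $z$ and a line of initial states along which the optimal value has at least $2^{\gamma N}$ breakpoints.
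2. There are data $z$ for which the $\ell_1$ trend filtering path $\lambda\mapsto\hat s$ has at least $2^{\gamma N}$ breakpoints. ∎

**Theorem 3.6 (unconditional parallel lower bound).** Let $n\ge2$, let $\rho$ be nonquadratic, and fix one of the three smoothers. There are $\gamma,K>0$ such that the following holds for all large $N$. If an arithmetic algorithm with $Q$ processors computes $\hat s$ to within $2^{-KN}$ in $R$ steps for every real $z$, then

$$R\,(R+\log Q)\ge\gamma N.$$

In particular, $R=\Omega(\sqrt N)$ even with $2^{\sqrt N}$ processors. ∎

**Corollary 3.7.** For each $n\ge2$, the following questions about given data and a given time $k$ are P-complete.

1. Does the $k$th residual of the robust Huber smoother lie in the linear part of the penalty?
2. Does the $\ell_1$ trend filter, with any fixed rational $\lambda>0$, have a knot at $k$, meaning $(\nabla^n\hat s)_k\ne0$?

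The second question is also P-complete for convex regression.

**Proof.** Remark 2.2 shows that these penalties are nonquadratic. In the proof of Theorem 3.4 the last switch lies strictly inside one of its two edges, and that edge is the output of the circuit. Each question asks which edge it is. ∎

## 4. Conclusions

For random walks of any order with one Gaussian noise, exact PLQ smoothing is in NC when the state is scalar or the penalty is quadratic, and is P-complete otherwise. The change occurs at the first corner of the penalty and at state dimension two. In particular, the short paths and small messages of total variation denoising do not extend to higher-order trend filtering. Poor conditioning is not the cause, since the theorems cover asymmetric quadratic penalties arbitrarily close to the Gaussian one.

The hard instances use measurements with polynomially many digits. The results are therefore compatible with the good behavior of interior point smoothers at ordinary precision and on typical data. They also do not exclude a sequential algorithm with a linear operation count that avoids forming the exact messages.

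## Appendix

### Preliminaries

A *cell* is a word of $L>2n$ soft and stiff sites with one marked soft site. Repeating it over $\mathbb Z$ defines an infinite matrix $H_\infty$, in the same way as $H$.

Our cells will satisfy a *window condition*: every $K$ consecutive sites include $n$ sites with $c_k>0$. This implies

$$K^{-1}I\preceq H\preceq KI,\qquad K^{-1}I\preceq H_\infty\preceq KI. \tag{A.1}$$

Indeed, $y^\top Ty\ge\sum_{k>n}(\nabla^ny)_k^2$. Within a window, the form $\sum(\nabla^ny)_k^2+\sum c_ky_k^2$ is positive definite, because a polynomial of degree less than $n$ with $n$ zeros vanishes. There are finitely many types of window, and summing over windows gives the lower bounds. The upper bounds are immediate.

For sites $k,k'$ in one period, define the Bloch matrix and its determinant:

$$H(\zeta)_{kk'}=\sum_lH_\infty(k+lL,k')\,\zeta^l,\qquad \Delta(\zeta)=\det H(\zeta).$$

On $|\zeta|=1$, the matrix $H(\zeta)$ is Hermitian and obeys the bounds (A.1). The coefficient of $\zeta$ in $H(\zeta)$ has rank at most $n$. Thus $\Delta$ is a real Laurent polynomial of degree at most $n$, invariant under $\zeta\mapsto1/\zeta$ and positive on the unit circle. It factors as

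$$\Delta(\zeta)=\text{const}\cdot\prod_{l=1}^n(1-t_l\zeta)(1-t_l/\zeta),\qquad 1>|t_1|\ge\dots\ge|t_n|\ge0.$$

We call the $t_l$ the *multipliers* of the cell. Define $\Delta^*$ and $t_l^*$ in the same way with the marked site made stiff.

**Lemma A.1 (sign reversal).** Let $n\ge2$. For every large $j$ there is a cell of length between $j$ and $Kj$ that satisfies the window condition and has

$$e^{-Kj}\le t_1\le e^{-j/K},\qquad -t_1^*/t_1\in[1/K,K],\qquad |t_l|,|t_l^*|\le e^{-j/K}t_1\quad(l\ge2).$$

In words, one mode dominates transmission along the cell, and changing one site reverses its sign.

### Proof of Lemma A.1 when $c^*=\infty$

A *block* is a finite set $S$ of soft sites. All other sites between its first and last element are stiff, and so are the next $n-1$ sites. Consecutive blocks are coupled by a single entry $T_n=\pm1$.

The *gain* of a block is $-T_n$ times the (first, last) entry of the adjugate of the submatrix $H_S$. Cofactor expansion shows that gains multiply under concatenation. A one-site block has gain $\pm1$.

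**Step 1: a block whose gain changes sign.** We seek a block whose gain is nonzero and takes the opposite sign when one interior site is deleted. Conjugation by $\operatorname{diag}((-1)^k)$ affects both gains equally. We may therefore use the off-diagonal entries $a_l=\binom{2n}{n+l}$ and the diagonal entry $\delta=a_0+c$. Let $g(S)$ be the resulting adjugate entry.

For $e\in\{n+2,n+3\}$ with $e\le2n$, put $S_e=\{0,1,n,n+1,e\}$. Direct expansion gives

$$\begin{aligned}
&g\{0,n\}=-1, && g\{0,1,n\}=a_1a_{n-1}-\delta,\\
&g(S_e\setminus\{n\})=-a_1a_{e-n-1}, && g(S_e\setminus\{n+1\})=a_{e-n}(\delta-a_1a_{n-1}),\\
&g(S_{n+2}\setminus\{1\})=a_2\delta-a_1^2, && g(S_e)=a_{e-n}f_1+a_{e-n-1}f_2,
\end{aligned}$$

where

$$f_1=\delta^2-a_1a_{n-1}\delta+a_1^2-1,\qquad f_2=a_{n-1}(a_1^2+1)-2a_1\delta.$$

There are three cases.

- If $\delta<a_1a_{n-1}$, delete site $1$ from $\{0,1,n\}$.
- If $\delta>a_1a_{n-1}$, delete $n$ from $S_e$ when $g(S_e)>0$, and delete $n+1$ when $g(S_e)<0$. For $n\ge3$ the two values $g(S_e)$ cannot both vanish, since $f_2<0$ and $a_2^2\ne a_1a_3$. For $n=2$ we have $g(S_4)=(\delta-7)(\delta-41)$, so only $\delta=41$ is left.
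- If $\delta=a_1a_{n-1}$, then $g(S_{n+2})=(a_1^2-1)(a_2-a_1a_{n-1})<0$. Deleting site $1$ gives $a_1(a_2a_{n-1}-a_1)$, which is positive for $n\ge3$. For $n=2$ this leaves $\delta=16$.

For the two remaining cases, return to the original signs. Let $h_l$ be the (first, last) adjugate entry of a run of $l$ soft sites. It is a Hessenberg determinant, and

$$h_l=4h_{l-1}-\delta h_{l-2}+4h_{l-3}-h_{l-4},\qquad h_1=1,\quad h_l=0\ \ (l\le0).$$

Deleting site $i+1$ from a run of length $i+l+1$ gives the entry $-h_ih_l$. For $\delta=16$ we find $h_6=56$ and $h_8=12600$, so we take $(i,l)=(1,6)$. For $\delta=41$ we find $h_2=4$, $h_7=41209$ and $h_{10}=257400$, so we take $(i,l)=(2,7)$.

**Step 2: the cell.** Mark the site found in Step 1. If the block has negative gain with this site soft, append an unmarked copy of the block. Then append $2j$ one-site blocks. The total gains with the marked site soft and stiff are constants $\Gamma>0>\Gamma^*$.

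Only one entry couples successive periods, so

$$\Delta(\zeta)=\Delta_0-\Gamma(\zeta+1/\zeta),\qquad \frac{t_1}{1+t_1^2}=\frac{\Gamma}{\Delta_0},\qquad t_l=0\ \ (l\ge2).$$

The same formulas hold with stars. The $2j$ one-site blocks form a tridiagonal submatrix with eigenvalues at least $\delta-2\ge4$. Together with (A.1), this gives $K^{-1}4^{2j}\le\Delta_0\le K^j$. Finally, $\Delta^*/\Delta$ is a diagonal entry of $H(\zeta)^{-1}$, so averaging over the circle gives $\Delta_0^*/\Delta_0\in[1/K,K]$. All the claims follow. ∎

### Proof of Lemma A.1 when $c^*<\infty$

Let $A_a$ be the transfer matrix of the equation $\sum_lT_ly_{k+l}+ay_k=0$. It maps $(y_{k-n},\dots,y_{k+n-1})$ to the next window. It preserves the nondegenerate alternating form

$$\Omega(y,y')=\sum_{i<k\le l}T_{l-i}(y_iy'_l-y_ly'_i),$$

because the increment of this expression in $k$ is $y_k(Ty')_k-y'_k(Ty)_k=0$. We identify words with products of $A_c$ and $A:=A_{c^*}$.

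**Step 1: words are Zariski dense in $\mathrm{Sp}(2n,\mathbb R)$.** The Zariski closure of a semigroup of invertible matrices is a group. Here it contains $AA_c^{-1}$, which is a nontrivial transvection along the last coordinate vector $e_0$. It therefore contains all transvections along the vectors $e_i=A^ie_0$. For $0\le i<2n$ these vectors form a basis.

We have $\Omega(y,e_0)=T_ny_{k-1}$. The recurrence then gives $|\Omega(e_i,e_{i+n})|=1$ and, since $n\ge2$, $|\Omega(e_i,e_{i+n+1})|=2n$. The graph of nonzero pairings on this basis is thus connected.

Identify the symplectic Lie algebra with the symmetric square of $\mathbb R^{2n}$. The Lie algebra of the closure contains every $e_i^2$, and

$$[e_i^2,e_k^2]\propto\Omega(e_i,e_k)\,e_ie_k,\qquad [e_ie_k,e_l^2]\propto\Omega(e_k,e_l)\,e_ie_l+\Omega(e_i,e_l)\,e_ke_l.$$

By induction on distance in the graph, it contains every $e_ie_l$. This proves density. Since the group is an irreducible variety, any finite family of nonzero polynomial functions on it is simultaneously nonzero at some word. The same holds for pairs of words.

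We now use the following theorem (Gol'dsheid and Margulis, 1989; Benoist and Quint, 2016, Chapter 6): *every Zariski dense subsemigroup of $\mathrm{Sp}(2n,\mathbb R)$ contains a matrix whose eigenvalues have distinct moduli.* Squaring such a matrix gives a word $W$ with eigenvalues

$$\omega_1>\dots>\omega_n>1>\omega_{n+1}>\dots>\omega_{2n}>0.$$

Work in its eigenbasis. Let $\det_i$ denote the leading principal minor of order $i$, and put $g=\det_n\cdot\det_{n+1}$. The Cauchy–Binet formula gives, as $k\to\infty$,

$$\det\nolimits_i(YW^kX)=(\omega_1\cdots\omega_i)^k\big(\det\nolimits_iY\,\det\nolimits_iX+o(1)\big). \tag{A.2}$$

**Step 2: two words of equal length have opposite signs of $g$.** The eigenvalues $\mu$ of $A$ satisfy

$$\mu+1/\mu=2-(c^*)^{1/n}e^{\mathrm i\varphi},$$

where $\varphi$ is an odd multiple of $\pi/n$. They are distinct and lie off the unit circle. The identity

$$2(|\mu|+1/|\mu|)=|\mu+1/\mu-2|+|\mu+1/\mu+2|$$

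shows that those nearest the circle correspond exactly to $\varphi=\pm\pi/n$. These are nonreal because $n\ge2$.

Order the eigenvalues by nonincreasing modulus, with $\mu_{2n+1-i}=1/\mu_i$. Then $\mu_{n+1}$ and $\mu_{n+2}$ are conjugate, and we may take $\vartheta=\arg\mu_{n+1}\in(0,\pi)$. In the eigenbases of both $A$ and $W$, the form $\Omega$ pairs index $i$ only with $2n+1-i$. Hence $A=V\operatorname{diag}(\mu_i)V^{-1}$ for some complex symplectic $V$.

Put $X_k=YA^kZ$. Cauchy–Binet gives, for some $\varrho>0$,

$$g(X_k)=\varrho^k(g_k+o(1)),\qquad g_k=\operatorname{Re}(\alpha e^{\mathrm ik\vartheta}),\qquad \alpha=2\prod_{i=n,n+1}\det\nolimits_i(YV)\det\nolimits_i(V^{-1}Z).$$

The polynomial $\alpha$ is nonzero at $(Y,Z)=(V^{-1},V)$. It is therefore not identically zero for real symplectic $Y,Z$. Replacing $Y$ by $YA$ rotates $\alpha$ by $\vartheta$, so no $g_k$ is identically zero either. Choose words $Y,Z$ with $\alpha\ne0$. If $\vartheta/\pi$ is rational, also require the finitely many values $g_k$ to be nonzero.

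For infinitely many $k$, the number $|g_k|$ now lies in a fixed compact subset of $(0,|\alpha|\sin\vartheta)$. In the irrational case this follows from density of the angles. If $\vartheta/\pi$ has denominator $l$, the angles modulo $\pi$ form a grid of spacing $\pi/l$, and $\sin(\pi/2l)<\sin\vartheta$.

For these $k$,

$$g_{k-1}g_{k+1}=g_k^2-|\alpha|^2\sin^2\vartheta$$

is negative and bounded away from zero. So for some $k$ we have $g(X_{k-1})g(X_{k+1})<0$ and $g(X_k)\ne0$. By (A.2), the words $X_{k-1}W^lX_{k+1}$ and $X_kW^lX_k$ have opposite signs of $g$ for large $l$. They have the same length.

**Step 3: one letter suffices.** Join these two words by a sequence $U_0,\dots,U_h$ in which one letter changes at a time. Choose a word $Y$ such that all the minors $\det_iY$ and $\det_i(YU_l)$ are nonzero.

Each function $k\mapsto\det_i(YW^kU_l)$ is then a nonzero exponential sum with positive bases, so it is nonzero for large $k$. By (A.2), the first and last of the words $YW^kU_l$ still have opposite signs of $g$. Two consecutive ones therefore have opposite signs. Call them $X$ and $X^*$, where the letter in which they differ is soft in $X$, and mark that letter.

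If $g(X)<0$, multiply both words on the right by $W^kX$ with $k$ large. We may thus assume that $g(X)>0>g(X^*)$ and that all leading minors of both words are nonzero.

**Step 4: the cell.** Take the cell $W^jX$. The window condition is trivial if $c>0$. If $c=0$, then $A_c$ is unipotent, so $W$ contains a stiff letter and the condition again holds.

Up to sign, the $i$th coefficient of the characteristic polynomial of $W^jX$ is $(\omega_1\cdots\omega_i)^j(\det_iX+o(1))$. Rescaling the variable by $\omega_i^j$ shows that for large $j$ the eigenvalues are real and equal to

$$\omega_i^j\big(\det\nolimits_iX/\det\nolimits_{i-1}X+o(1)\big),\qquad i=1,\dots,2n.$$

Each eigenvalue gives a solution of $H_\infty y=0$ that is multiplied by a constant over each period, and hence gives a zero of $\Delta$. These account for all $2n$ zeros. The multipliers are therefore the eigenvalues with $i>n$, and $t_1$ has the sign of $g(X)$. The same holds for $X^*$. The claims follow from $1>\omega_{n+1}>\omega_{n+2}$. ∎

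### Proof of Proposition 3.3

Take the cell of Lemma A.1. Put $t=t_1$ and $r=-t_1^*/t_1$, and let $\varepsilon_0=e^{-j/K}$ with the constant of that lemma. Let $M_\infty(i-l)$ be the analogue of $M_{il}$ for $H_\infty$.

The generating function of $M_\infty$ is $\kappa^{-1}$ plus the diagonal entry of $H(\zeta)^{-1}$ at the marked site. This equals $\Delta^*/(\kappa\Delta)$ if $\kappa<\infty$, and $\Delta^*/\Delta$ otherwise. Hence

$$\sum_lM_\infty(l)\zeta^l=d\prod_{l=1}^n\frac{(1-t_l^*\zeta)(1-t_l^*/\zeta)}{(1-t_l\zeta)(1-t_l/\zeta)},\qquad t<|\zeta|<1/t.$$

The constant $d$ is the geometric mean of this function on the unit circle, so $d\in[1/K,K]$ by (A.1).

Replace $\zeta$ by $\zeta/t$ and multiply by $(1-\zeta)/d$. The result is $1+r\zeta$ times a bounded number of factors $(1-\alpha\zeta^{\pm1})^{\pm1}$, each with $|\alpha|\le K\varepsilon_0$. On the annulus $\varepsilon_0^{1/3}\le|\zeta|\le\varepsilon_0^{-1/3}$ it is analytic and differs from $1+r\zeta$ by at most $K\varepsilon_0^{1/3}$. By Cauchy's estimate, the $l$th coefficient of the difference is at most $K\varepsilon_0^{(1+|l|)/3}$.

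This gives the estimate in (3.3) for $M_\infty$ when $i\ge2$. The case $i=1$ follows by summing these coefficients from $-\infty$, since $t^{-l}M_\infty(l)\to0$ as $l\to-\infty$.

To pass to finite $N$, we use polynomial approximation of the inverse, as in Demko et al. (1984). By (A.1), the series

$$G=K^{-1}\sum_{l\ge0}(I-H/K)^l$$

converges at a uniform geometric rate. Its $l$th term has bandwidth $nl$ and agrees with the corresponding term for $H_\infty$ away from the ends. Consequently,

$$|G_{kk'}|\le Ke^{-|k-k'|/K},\qquad |M_{il}-M_\infty(i-l)|\le Ke^{-J/K}, \tag{A.3}$$

where $J$ is the distance from the switches to the ends. The scaling in $\tilde M$ amplifies the second error by at most $e^{Kjm}$. If $J$ is at least a large constant times $jm$, the scaled error is below $\varepsilon_0^{m+1}$. Enlarging $K$ gives (3.3). ∎

### Proof of Theorem 3.4

**Part 1.** If $\rho$ is quadratic, then (3.1) is a nonsingular linear system. So let $n=1$. The condition at site $k$ reads

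$$y_k=\pi_k(h_k),\qquad h_k=y_{k-1}+y_{k+1}.$$

Here $\pi_k$ is continuous and piecewise affine, has boundedly many breakpoints, and has slopes in $[0,1/T_{kk}]$.

Fix an interval of sites. For any values at its two exterior neighbors there is a unique solution on the interval. The *pattern* of this solution records the outcomes of all tests $h_k\ge\beta$, where $\beta$ is a breakpoint of $\pi_k$. We claim that only $O(N^2)$ patterns occur.

The difference $\eta$ of two solutions satisfies $\eta_k=\theta_k(\eta_{k-1}+\eta_{k+1})$ with $0\le\theta_k\le1/T_{kk}$. Every such system is nonsingular, since $T$ is positive definite. Suppose that the difference of the $h_k$ has signs $+,-,+$ at sites $k<k'<k''$. Perturb the zero $\theta_k$ to small positive values. The strict signs persist, so $\eta_k,\eta_{k''}>0>\eta_{k'}$.

Between $k$ and $k''$, however, $\eta$ solves a positive definite system with nonpositive off-diagonal entries and a nonnegative right side. Such a matrix has a nonnegative inverse, which is a contradiction.

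Thus three tests at distinct sites cannot take both outcomes $(1,0,1)$ and $(0,1,0)$. Tests at the same site are nested. The family of patterns has VC dimension at most two, and the claim follows from Sauer's (1972) lemma.

List the patterns of all dyadic intervals, proceeding upwards. The candidates for an interval are the $O(N^4)$ pairs of patterns of its halves. For each candidate, solve the associated linear system as an affine function of the two boundary values. The candidate occurs exactly when $O(N)$ weak or strict linear inequalities in those two variables are feasible. Two rounds of Fourier–Motzkin elimination decide this in NC.

There are $O(\log N)$ levels. At the top, select the pattern that is valid for zero boundary values and solve its system.

**Part 2.** Splitting each argument of $\rho$ among its intervals expresses the smoother as a rational convex quadratic program. The problem is therefore in P (Kozlov et al., 1980). We prove hardness in three steps.

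*Three folds perform a conditional subtraction.* Let $0<\tau\le r/(2+r)$ and $a\in[1,1+\tau]$. For $Y\in[-1,\tau]\cup[1,1+\tau]$, put $Y'=Y-a\mathbf 1_{Y\ge1}$. Then

$$\Phi\Big(\Phi\big(\Phi(Y-1)-\tfrac{ar}{1+r}\big)-2r\Big)=r^2\Big(Y'+1+\tfrac a{1+r}\Big). \tag{A.4}$$

To check this, note that $\Phi(Y-1)=r(1-Y)\ge ar/(1+r)$ when $Y\le\tau$, while $\Phi(Y-1)=Y-1\le ar/(1+r)$ when $Y\ge1$. In both cases the second fold returns $r(1-Y')-ar/(1+r)$. This is at most $2r$, which gives (A.4).

*Conditional subtractions evaluate a circuit.* Take a NOR circuit with gates $1,\dots,g$, where $g\ge2$. A gate has value one exactly when none of its inputs has value one. Fix an integer $B$ such that $\tau=2/(B-1)$ is admissible in (A.4).

Before gate $i$ is processed, maintain the register

$$X=\sum_{l\ge i}d_lB^{-l},$$

where $d_l\in\{0,1,2\}$ counts the processed inputs of gate $l$ that have value one. Initially $X=0$. Let $\Sigma_i$ be the sum of $B^{-l}$ over the gates $l$ fed by gate $i$. Process each gate $i<g$ as follows.

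1. If digit $i$ equals two, subtract $B^{-i}$.
2. If digit $i$ now equals one, subtract $B^{-i}+\Sigma_i$.
3. Add $\Sigma_i$.

The net effect is to clear digit $i$ and to add $\Sigma_i$ exactly when gate $i$ has value one. The first two operations are instances of (A.4), with $Y=B^iX-1$ and $Y=B^iX$ respectively.

Now consider (3.4) with $F=0$. Since $\Phi$ is positively homogeneous, we can choose the $\beta_i$ so that after $l$ conditional subtractions

$$\Phi(\xi_{3l})=r^{2l}X+\text{a known constant}.$$

The additions are absorbed in the constant. With $m=6(g-1)+1$, choose the last threshold so that

$$\xi_m=r^{4(g-1)}\big(X-\tfrac12B^{-g}\big).$$

Then $\xi_m<0$ exactly when the circuit outputs one. Also $|\xi_m|\ge K^{-m}$, and all $|\beta_i|$ and $|\xi_i|$ are at most $K^m$. The $\beta_i$ are explicit rational expressions in $r$, $B$ and the $\Sigma_i$. They do not depend on the values of the gates.

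*The smoother performs the folds.* Apply Proposition 3.3 with $j$ a large constant multiple of $m$ and with $N=\Theta(m^2)$. The cell consists of fixed words and repetitions of a fixed word, so the rational matrix $M$ is computable in NC. By (3.3), the rational numbers

$$t'=M_{31}/M_{21},\qquad r'=M_{21}/(t'M_{11})-1$$

approximate $t$ and $r$ with relative error $O(\varepsilon)$.

Build the thresholds using $r'$, and let $\xi^\circ$ be the ideal trajectory for $r'$ and $F=0$. Put $b_i=(t')^i(\beta_1+\dots+\beta_i)$. The actual trajectory satisfies the ideal recursion with an error of at most $K^m\varepsilon(1+\|\xi\|_\infty)$ per step. Since the folds are $K$-Lipschitz,

$$\|\xi-\xi^\circ\|_\infty\le K^m\varepsilon\,(1+\|\xi\|_\infty).$$

Our choice of $j$ makes $\varepsilon$ smaller than any prescribed $K^{-m}$. Hence $|\xi_m-\xi_m^\circ|<|\xi_m^\circ|/2$.

Multiply $b$ by a positive rational of size $K^{-m}$, so that Lemma 3.2 applies. Then solve for data $z$ that give $q=q^0+HEb$. All these computations are in NC. The circuit outputs one exactly when

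$$y_{k_m}+u_{k_m}-\bar y-\bar u>0. \tag{A.5}$$

By Lemma 3.1, the left side is a rational affine function of $\hat s$, with coefficients of size at most $KN^n$. Its absolute value is at least $K^{-m}t^m\ge e^{-KN}$. This proves both hardness statements. ∎

### Proof of Theorem 3.5

Fix $j$ to be a large constant. Take $m$ proportional to $N$ and place the first switch at distance $\Theta(m)$ from the left end, as Proposition 3.3 requires. By making $m/N$ a small enough constant, we can make the distance to the right end any desired multiple of $m$.

**Step 1: a perturbation at the left end changes essentially only $\beta_1$.** Since $\Delta(1/t)=0$, there is a nonzero sequence $\psi$ with $H_\infty\psi=0$ and $\psi_{k+L}=t\psi_k$. It does not vanish at the marked sites. Otherwise it would also solve the stiff system, although $t$ is not among the $t_l^*$. Normalize it so that $\psi_{k_i}=t^i$.

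Restrict $\psi$ to $[1,N]$. Then $H\psi=p^{\rm L}+p^{\rm R}$, where the two terms are supported on the first and last $n$ sites and have norm at most $e^{Km}$.

Call $p^1$ *admissible* if $\|p^1\|\le e^{Km}$ and $p^1$ agrees with $p^{\rm L}$ at all undeleted sites except possibly the last $n$. If the right end is far enough away, (A.3) gives

$$|(E^\top Gp^1)_i-t^i|\le\tfrac12(t\varepsilon)^m.$$

Adding $\theta p^1$ to $p$ therefore adds $\theta f_i$ to $\beta_i$, where $|f_1-1|\le\varepsilon^m$ and $|f_i|\le\varepsilon^m$ for $i\ge2$.

**Step 2: every pattern of switches occurs on this line.** Put $B=8\max(1,1/r)$. At $\theta=0$, take $\beta_1=0$ and $\beta_i=B^{1-i}$ for $i\ge2$. Prescribe arbitrary signs for $\xi_1,\dots,\xi_{m-1}$. According to the prescribed sign, write

$$\xi_i=B^{-i}\chi_i\qquad\text{or}\qquad\xi_i=-B^{-i}\chi_i/r.$$

Also prescribe $\xi_m=B^{-m}\chi_m$ with $\chi_m\in[-1,1]$.

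Use the prescribed branches in (3.4). The first equation determines $\theta$, and $|\theta|\le K\|\chi\|_\infty$. The remaining equations become

$$\chi_i=1+B^i\xi_{i+1}+B^i\theta f_{i+1}-B^i\sum_lF_{i+1,l}\max(-\xi_l,0),\qquad i<m.$$

The second term on the right is at most $|\chi_{i+1}|/8$ in modulus. By (3.3), the coefficients of $\chi$ in the last two terms have total modulus at most $1/8$ once $j$ is large. The right side is thus a contraction in $(\chi_1,\dots,\chi_{m-1})$, and its fixed point satisfies $|\chi_i-1|\le1/3$. All these $\chi_i$ are positive, so the prescribed branches are the correct ones.

As $\chi_m$ runs over $[-1,1]$, the parameter $\theta$ traces a bounded interval. It does so injectively, because (2.1) has a unique solution. For the same reason, different sign patterns give disjoint intervals. We obtain $2^{m-1}$ disjoint intervals, in each of which the last switch passes through its corner while every other site stays inside one edge.

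Scale the whole perturbation by $e^{-Km}$, so that Lemma 3.2 applies throughout. At the two ends of each interval, the expression (A.5) has opposite signs and modulus at least $e^{-KN}$.

**Step 3: initial states.** Take $p^1=p^{\rm L}$. For both (1.2) and (1.3), changing $x_0$ produces an arbitrary change in the first $n$ entries of $q$ and no other change. Our line is therefore a line of initial states with fixed data.

Up to sign and a quadratic function of $x_0$, the optimal value is

$$\min_y\Big\{\tfrac12y^\top Ty-q^\top y+\sum_k\phi(y_k)\Big\}.$$

While all sites stay on fixed edges, its second derivative in the direction $p^1$ is $-(p^1)^\top G'p^1$. Here $G'$ is defined like $G$, using the current edges. When site $k=k_m$ passes from soft to stiff, the rank-one update formula changes this derivative by

$$\frac{(G'p^1)_k^2}{G'_{kk}+\kappa^{-1}}.$$

The numerator is nonzero, because $y_k$ varies with $\theta$ on the soft edge. Each of the $2^{m-1}$ intervals therefore contains a breakpoint.

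**Step 4: the regularization path.** For trend filtering, $\phi$ is the indicator of $[-\lambda,\lambda]$ and $T$ is Toeplitz. Carry out the construction at $\lambda=1$, using the corner $(1,0)$.

Near the base point the lower bound on $y$ is inactive. The substitution $y\mapsto y-(\lambda-1)\mathbf 1$ then converts a change of $\lambda$ into the change $-(\lambda-1)T\mathbf 1$ of $q$. The vector $T\mathbf 1$ is supported on the first and last $n$ sites, and its first entry is $T_0/2\ne0$.

Here $c^*=\infty$. Choose the phase of the pattern so that site $1$ is a one-site block. It is then the only undeleted site among the first $n$, so a nonzero multiple of $T\mathbf 1$ is admissible. Step 2 thus applies to the parameter $\lambda$.

In each of the $2^{m-1}$ intervals, the coordinate $u_{k_m}$ of $D\hat s$ is zero on one side of the corner and positive on the other. Each interval therefore contains a breakpoint of the path. ∎

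### Proof of Theorem 3.6

Steps 1 and 2 of the preceding proof apply to all three smoothers. Since $z\mapsto q$ is onto, they give a line of data parametrized by $\theta$. Restrict the algorithm to this line.

While the test outcomes are fixed, every number computed in $R$ steps is a rational function of $\theta$ of degree at most $2^R$. The tests in one step divide an interval into at most $4Q2^R+1$ intervals and points. After $R$ steps there are therefore at most $(4Q2^R+1)^R$ parts.

Evaluate the affine expression (A.5) on the output. On each part, the result is a rational function without poles, of degree at most $(N+1)2^R$. If the output is accurate to $2^{-KN}$ with $K$ large, this expression has opposite signs at the ends of each of our $2^{m-1}$ disjoint intervals. Hence

$$2^{m-1}\le(4Q2^R+1)^R\big((N+1)2^R+1\big).$$

Since $m=\Theta(N)$, taking logarithms gives $R(R+\log Q)\ge\gamma N$ for large $N$. ∎
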